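# The Smoothness Threshold for Convergence of Regularized Actor-Critic Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how smooth a policy parametrization must be for two-timescale, entropy-regularized actor-critic to approach its stationary points. Continuous differentiability does not suffice for any Robbins–Monro stepsizes, even with one state and a critic that can represent every action-value function. For actor stepsizes of order $t^{-\kappa}$, $1/2<\kappa\le1$, we give a necessary and sufficient integral test on the modulus of continuity of the policy's derivative. For $\nu$-Hölder derivatives it reads $\kappa>(1+\nu)/(1+3\nu)$, and for stepsizes $1/t$ it is the square-Dini condition. In the matching counterexample, the noise from sampling actions drives a ratchet that lowers the objective infinitely often.

## 1 Introduction

Suttle, Yang, Zhang and Liu [1, Theorem 5.1] state that projected, entropy-regularized actor-critic converges almost surely to a stationary point. Their only smoothness hypothesis is that the policy is continuously differentiable in its parameter. We show that the statement fails under this hypothesis, and we find the hypothesis under which the iterates do approach the stationary set.

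Suppose that the critic is realizable, the actor stepsizes are $\beta_t=bt^{-\kappa}$, and the derivative of the policy has modulus of continuity $m$. Then approach to the stationary set is guaranteed **if and only if**
$$\int_0^1 m(\varrho)^{3-1/\kappa}\,\varrho^{-1/\kappa}\,d\varrho<\infty. \tag{1}$$
This is strictly weaker than the condition $\sum_t\beta_tm(\beta_t)<\infty$ required by the usual descent argument:

| Case | Descent argument | Exact condition |
|---|---|---|
| $m(\varrho)=\varrho^\nu$, $0<\nu<1$ | $\kappa>1/(1+\nu)$ | $\kappa>(1+\nu)/(1+3\nu)$ |
| $\beta_t=b/t$ | $\int_0^1 m(\varrho)\,d\varrho/\varrho<\infty$ | $\int_0^1 m(\varrho)^2\,d\varrho/\varrho<\infty$ |

Earlier convergence results for stochastic gradient methods follow two routes. Descent arguments cover Lipschitz gradients with square-summable stepsizes [2]. For $\nu$-Hölder gradients, Lei et al. [3] obtain convergence of values and of the best gradient norm when $\sum\beta_t^{1+\nu}<\infty$. The other route needs a Sard-type condition [4], usually secured by assuming as many derivatives as there are parameters [5, 6]. Recent analyses of entropy-regularized actor-critic [7, 8] give rates for particular actors.

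The closest negative result is due to Ríos-Zertuche [9], who adapts Whitney's example [10] to make a deterministic subgradient sequence accumulate at noncritical points. That objective is nonsmooth, and the stepsizes are chosen together with it. The recent stochastic counterexamples [11, 12] are also nonsmooth. We know of no earlier counterexample with a Hölder gradient and square-summable stepsizes. Ours also applies to ordinary stochastic gradient ascent with additive, independent $\pm1$ noise.

We borrow the use of a fractal critical arc from [9, 10], and the bump functions in Theorem 5.1 from [9]. Rectifying noise with a periodic potential is the principle of Brownian motors [13]. Perturbed test functions [14], auxiliary iterates [15], and trading a Hölder bound for a Lipschitz bound plus an error [16] are standard devices. Our telescoping estimate for the critic is in the spirit of [17].

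Sections 2 and 3 describe the setting and the algorithm. Section 4 shows that (1) is sufficient, and Section 5 gives the counterexamples. The longer proofs are in the appendix.

## 2 Regularized MDPs and Smoothness Classes

### 2.1 Entropy-Regularized MDPs

Let $(\mathcal S,\mathcal A,p,r,\gamma)$ be a finite MDP with $\gamma\in[0,1)$ and restart distribution $\xi$. Write $z=(s,a)$, and let $H_\theta(s)$ be the entropy of $\pi_\theta(\cdot|s)$. The regularized values and the objective are defined by
$$q_\theta(z)=r(z)+\gamma\sum_{s'}p(s'|z)v_\theta(s'),\qquad v_\theta(s)=H_\theta(s)+\sum_a\pi_\theta(a|s)q_\theta(s,a),$$
$$J(\theta)=(1-\gamma)\sum_s\xi(s)v_\theta(s).$$
Let $P_\theta(z,z')=p(s'|z)\pi_\theta(a'|s')$, and let $d_\theta=(1-\gamma)(\xi\pi_\theta)(I-\gamma P_\theta)^{-1}$ be the occupancy measure. The regularized policy gradient theorem [18] says that
$$\nabla J(\theta)=E_{z\sim d_\theta}\big[(q_\theta(z)-\log\pi_\theta(a|s)-1)\nabla\log\pi_\theta(a|s)\big]. \tag{2}$$

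The parameter lies in a compact convex set $U\subset\mathbb R^l$, with Euclidean projection $\Gamma$. It is *stationary* if $\mathcal G(\theta):=|\Gamma(\theta+\nabla J(\theta))-\theta|$ vanishes. These points are the equilibria of the projected gradient ODE.

### 2.2 Moduli of Continuity

Call $m:[0,\infty)\to[0,\infty)$ *admissible* if it is continuous, concave and nondecreasing, $m(0)=0$, and $m(\varrho)\ge\varrho^\nu$ near $0$ for some $\nu\in(0,1)$. A function is $C^{1,m}$ if its derivative has modulus of continuity $Cm$ for some $C$. On bounded sets, each such class contains the functions with Lipschitz derivative.

For $\beta(t)=bt^{-\kappa}$, with $b>0$ and $\kappa\in(1/2,1]$, define $\delta(t)$ and $g(t)$ by
$$\delta\,m(\delta)=\beta,\qquad g=m(\delta).$$
Admissibility gives
$$g\downarrow0,\qquad g^2/\beta=m(\delta)/\delta\uparrow\infty. \tag{3}$$
As functions of $\log t$, therefore, $\log g$ has slopes in $[-\kappa/2,0]$ and $\log\delta$ has slopes in $[-\kappa,-\kappa/2]$. Also $t\beta$ is a constant multiple of $(\delta m(\delta))^{1-1/\kappa}$. Changing variables from $t$ to $\delta$ shows that (1) is equivalent to
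$$\sum_t\beta(t)g(t)^2<\infty. \tag{4}$$

## 3 The Actor-Critic Algorithm

Let $\phi(z)\in\mathbb R^K$ be the rows of a feature matrix $\Phi$. From a starting time $t_0\ge1$, the algorithm of [1] performs the updates
$$\theta_{t+1}=\Gamma(\theta_t+\beta_t\psi_t),\qquad \psi_t=\big(\phi(z_t)^T\omega_t-\log\pi_{\theta_t}(a_t|s_t)-1\big)\nabla\log\pi_{\theta_t}(a_t|s_t),$$
$$\omega_{t+1}=\omega_t+\eta_t\big[r(z_t)+\gamma H_{\theta_t}(s'_t)+\gamma\phi(z'_t)^T\omega_t-\phi(z_t)^T\omega_t\big]\phi(z_t).$$
Here $s'_t\sim p(\cdot|z_t)$ and $a'_t\sim\pi_{\theta_{t+1}}(\cdot|s'_t)$. With probability $\gamma$ we set $z_{t+1}=z'_t$. Otherwise we draw $s_{t+1}\sim\xi$ and $a_{t+1}\sim\pi_{\theta_{t+1}}(\cdot|s_{t+1})$.

The critic update is the version analyzed in [1, Section 4]. We let it bootstrap from the true successor even when a restart occurs, so that it evaluates the original MDP. This convention makes no difference in our counterexamples.

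**Assumption 3.1.** The policy is $C^1$ on a neighborhood of $U$ and strictly positive on $U$, and $\xi$ has full support.

**Assumption 3.2.** The columns of $\Phi$ are independent, and for every $\theta\in U$ there is $\omega_\theta$ with $q_\theta=\Phi\omega_\theta$.

The second assumption removes approximation error as a possible cause of failure.

Below, $C$ and $c$ denote positive constants that may change between occurrences, and $\Delta V_t=V_{t+1}-V_t$. The symbols $\lesssim$ and $\asymp$ hide constant factors.

## 4 Convergence under the Integral Condition

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, with $\pi_\theta$ of class $C^{1,m}$ on $U$ for an admissible $m$. Let $\beta_t=bt^{-\kappa}$ and $\eta_t=b't^{-\kappa'}$, where $b,b'>0$ and $1/2<\kappa'<\kappa\le1$. If (1) holds, then from every starting time and initial point, almost surely $\mathcal G(\theta_t)\to0$ and $J(\theta_t)$ converges.*

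Thus every accumulation point is stationary. The critic is neither projected nor assumed bounded. The proof, in Appendix A.1, evaluates $J$ along an auxiliary sequence that filters out the fluctuations of $\theta_t$ below the scale $\delta(t)$.

## 5 Failure of Policy Improvement

Say that a run *fails* if it stays in a compact subset of the interior of $U$, $\limsup_t|\nabla J(\theta_t)|>0$, and $J(\theta_t)$ has no limit. Such a run has a nonstationary accumulation point.

Both theorems below hold for every $\gamma\in[0,1)$. Their examples have one state, three actions and one feature, and satisfy Assumptions 3.1 and 3.2.

**Theorem 5.1.** *Let $\beta_t,\eta_t$ be any positive sequences tending to zero, with $\sum\beta_t=\infty$. There are a $C^1$ policy with four parameters and an initial point at time $1$ from which every run fails.*

This contradicts [1, Theorem 5.1] for every stepsize schedule allowed there. The example depends on the exact initial point. Our main result removes that dependence and attains the smoothness threshold.

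**Theorem 5.2.** *Let $m,\beta_t,\eta_t$ be as in Theorem 4.1, but suppose that the integral in (1) diverges. There is a $C^{1,m}$ policy with six parameters that has the following property. For every $\varepsilon>0$ and every sufficiently large $t_0$, there is a nonempty open set of initial points $(\theta_{t_0},\omega_{t_0})$ from which the run fails with probability at least $1-\varepsilon$.*

### 5.1 The MDP

Let $H$ denote entropy and put $\bar\pi=(\frac12,\frac14,\frac14)$. Give every action the reward $-\gamma H(\bar\pi)$, and take $\phi\equiv1$. For $k>0$, the map
$$\pi\mapsto\big(H(\pi)-H(\bar\pi),\ k(\pi_2-\pi_3)\big)$$
on the simplex has a smooth local inverse $\Pi$ near $\bar\pi$. At the origin,
$$\partial_1\Pi=\frac{(-2,1,1)}{2\log2},\qquad \partial_2\Pi=\frac{(0,1,-1)}{2k}.$$

Let $x$ be the first coordinate of $\theta$. Given a function $F$ with $|F|\le C_0$ on $U$ and a small $\lambda>0$, set
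$$\pi_\theta=\Pi(\lambda F(\theta),\lambda x). \tag{5}$$
Then $J=\lambda F+(1-\gamma)H(\bar\pi)$. The action values $q_\theta\equiv\gamma\lambda F(\theta)/(1-\gamma)$ lie in the span of the feature, and the critic update is
$$\omega_{t+1}=(1-(1-\gamma)\eta_t)\omega_t+\eta_t\gamma\lambda F(\theta_t).$$
Since $\eta_t\le1$ eventually, $|\omega_{t_0}|\le\lambda$ implies $|\omega_t|\le C\lambda$ for all $t$, with $C$ independent of $\lambda$ and $t_0$.

When the projection is inactive, the actor update is
$$\theta_{t+1}=\theta_t+\alpha_t\big(A_t\nabla F(\theta_t)+B_t\mathbf e_1\big),\qquad \alpha_t=\lambda\beta_t, \tag{6}$$
where
$$(A_t,B_t)=(\omega_t-\log\Pi_{a_t}-1)\,(\partial_1\log\Pi_{a_t},\ \partial_2\log\Pi_{a_t}).$$
Let $E_t$ denote expectation given the past before $a_t$ is drawn. Then $E_t(A_t,B_t)=\nabla(H\circ\Pi)=(1,0)$.

At the origin, with $\omega_t=0$, the vectors $-\log\bar\pi-1$ and $\partial_1\Pi$ both have signs $(-,+,+)$. Hence $A_t>0$ for every action. Choose $k$ so that $E_tB_t^2=1$ there. By continuity, there is $M$ such that, for any $\epsilon_0>0$ and all sufficiently small $\lambda$,
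$$M^{-1}\le A_t\le M,\quad |B_t|\le M,\quad E_tA_t=1,\quad E_tB_t=0,\quad |\log E_tB_t^2|\le\epsilon_0. \tag{7}$$
The required smallness of $\lambda$ depends on $F$ only through $C_0$. Using $\Pi(\lambda F,0)$ in place of (5) removes the term $B_t\mathbf e_1$ from (6).

### 5.2 A Critical Arc

For each $\tau\in(0,1)$ there are an arc $\mathcal K:[-1,1]\to\mathbb R^2$ and a function $W:\mathbb R^2\to[-2,2]$ with $\tau$-Hölder gradient such that
$$|\mathcal K(u)-\mathcal K(u')|\asymp|u-u'|^{1/(1+\tau)},\qquad W(\mathcal K(u))=u,\qquad \nabla W(\mathcal K(u))=0. \tag{8}$$
Appendix A.3 states the classical results that give this. For $y\in\mathbb R^2$ and $w\in\mathbb R$, define
$$\Psi(y,w)=(5+w)W(y)+\tfrac12w^2-\tfrac14w^4.$$
The gradient of $\Psi$ does not resist motion of $y$ along the arc. Such motion nevertheless forces $w$ to move between two wells.

**Lemma 5.3.** *Suppose that $L_t\uparrow\infty$, $\Delta L_t\to0$, $W(y_t)=\sin L_t+o(1)$, $|w_t|\le2$ and $\Delta w_t\to0$. Then $\limsup_t|\partial_w\Psi(y_t,w_t)|\ge1/3$, and $\Psi(y_t,w_t)$ has no limit.*

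*Proof.* For $|w|\le2$, we have $\Psi\ge1$ when $W=1$ and $\Psi\le-2$ when $W=-1$. This gives the second claim.

If the first claim is false, then eventually $|w_t^3-w_t-\sin L_t|\le0.35$. Take a late interval on which $\sin L_t$ increases from nearly $-1$ to nearly $1$. At its beginning $w_t<-1$, and at its end $w_t>1$. So $w_t$ passes within $o(1)$ of $-1/\sqrt3$, and later within $o(1)$ of $1/\sqrt3$. At these points $w^3-w$ equals $2/(3\sqrt3)>0.38$ and its negative, respectively. Thus $\sin L_t$ is positive at the earlier time and negative at the later one, a contradiction. ∎

The bound $|w|\le2$ is preserved by any step $w\mapsto w+h\,\partial_w\Psi$ with $0\le h\le1/100$. Indeed, the step has length at most $0.08$, and it points inward when $|w|\ge1.9$.

### 5.3 Proofs of the Theorems

*Proof of Theorem 5.1.* Let $\theta=(x,y,w)$. Let $U$ be a ball whose interior contains $[0,1]\times\operatorname{conv}\mathcal K\times[-2,2]$, and put $C_0=1+\max_U|\Psi|$. Use the policy $\Pi(\lambda F,0)$, with $\lambda$ small enough that the bounds on $A_t$ in (7) hold and $M\alpha_t\le1/100$.

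Consider the polygonal path that visits $\mathcal K(\sin\log j)$ at time $j=1,2,\dots$. Let $\bar y_t$ be its position at time $T_t=1+\sum_{i<t}\alpha_i$. The edge lengths tend to zero, so
$$|\Delta\bar y_t|=o(\alpha_t),\qquad \bar y_t-\mathcal K(\sin\log T_t)\to0.$$

We build the tree of all possible runs level by level, starting from $\theta_1=(1,\bar y_1,0)$ and $\omega_1=0$. At a node of level $t$, prescribe
$$F=\Psi,\qquad \nabla F=(-cx,\ \bar y_t-y,\ \partial_w\Psi),$$
where $c\in[1,2]$ may depend on the node. These data determine its children. Children with the same value of $A_t$ have the same $(\theta,\omega)$ and are identified. By avoiding finitely many values of $c$ at each node, we make the $x$-coordinates of all nodes distinct.

All nodes lie in $(0,1]\times\operatorname{conv}\mathcal K\times[-2,2]$. Along every run,
$$x_{t+1}\le(1-\alpha_t/M)x_t,\qquad |y_{t+1}-\bar y_{t+1}|\le(1-\alpha_t/M)|y_t-\bar y_t|+o(\alpha_t).$$
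Hence $x_t\to0$ and $y_t-\bar y_t\to0$, uniformly over the tree. Each level is finite, so every node is isolated. By (8), the difference $d$ between the prescribed gradient and $\nabla\Psi$ tends to zero uniformly with the level.

At each node $\theta^*$, add to $\Psi$ the function $\langle d,\theta-\theta^*\rangle$ times a rescaled smooth cutoff. Choose the radii so small that the supports are disjoint and the added functions are bounded by $1$. Their $C^1$ norms are $O(|d|)$, so the sum converges in $C^1$. The resulting $F$ has the prescribed data, and Lemma 5.3 applies to every run. ∎

The radii in this proof are uncontrolled, so it gives no useful modulus of continuity. For Theorem 5.2 we use the noise itself to move $y$.

**Proposition 5.4.** *There is an absolute constant $\epsilon_0>0$ with the following property. Suppose that $m$ is admissible and (4) fails. There are a closed ball $U\subset\mathbb R^6$ centered at the origin and a constant $C_0$ such that, for every $\lambda>0$, some $F\in C^{1,m}$ on a neighborhood of $U$ satisfies $|F|\le C_0$ on $U$ and the following.*

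*Fix $M$ and $\varepsilon>0$, and consider any process obeying (6) and (7) while in $\frac12U$. For all large $t_0$, there is a nonempty open set of initial points from which, with probability at least $1-\varepsilon$, the process stays in $\frac12U$, $\limsup_t|\nabla F(\theta_t)|\ge1/3$, and $F(\theta_t)$ has no limit.*

The proof is in Appendix A.2. Heuristically, a ripple of wavelength $\delta$ can exert a force $m(\delta)$, and noise can operate it as a ratchet when its height $\delta m(\delta)$ is of order $\beta$. The ratchet then does work of order $\beta g^2$ per step. Condition (4) says that the total available work is finite.

*Proof of Theorem 5.2.* Take $U$ and $C_0$ from Proposition 5.4. Choose $\lambda$ small enough for (7), and insert the corresponding $F$ in (5). The policy is $C^{1,m}$. For $|\omega_{t_0}|<\lambda$ and large $t_0$, the projection is inactive on every step from $\frac12U$. The proposition therefore applies, and $J$ equals $\lambda F$ plus a constant. ∎

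Taking $A_t=1$ and independent signs $B_t$ gives the counterexample for ordinary stochastic gradient ascent.

At the Hölder threshold $\kappa=(1+\nu)/(1+3\nu)$, sampling is the cause of failure. Exact projected gradient ascent on the same objective satisfies
$$\Delta J(\theta_t)\ge\frac{|\Delta\theta_t|^2}{\beta_t}-C|\Delta\theta_t|^{1+\nu}\ge\frac{|\Delta\theta_t|^2}{2\beta_t}-C\beta_t^{(1+\nu)/(1-\nu)}.$$
The last term is summable, so $\mathcal G(\theta_t)\to0$ by the final step of Appendix A.1.

## 6 Conclusion

For realizable critics and power-law Robbins–Monro stepsizes, (1) is the exact smoothness requirement for actor-critic to approach its stationary set. Under continuous differentiability alone, no Robbins–Monro schedule suffices. Our policies are built for the purpose, and smooth parametrizations such as softmax always satisfy the test. We have not determined the smallest dimension in which failure occurs, or the exact criterion for irregular stepsizes.

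## A Appendix

Notation introduced in each subsection is local to it.

### A.1 Proof of Theorem 4.1

Put $\mu_t=g(t)^2$ and $\rho_t=\mu_t/\beta_t$. By (3), we have $\mu_t\to0$, $\rho_t\to\infty$ and $t\mu_t\to\infty$. Successive ratios of both sequences are $1+O(1/t)$. Concavity gives
$$m(\varrho)\le g(t)+\rho_t\varrho\qquad(\varrho\ge0). \tag{9}$$

Define $\bar\theta_{t_0}=\theta_{t_0}$ and
$$\bar\theta_{t+1}=\Gamma\big(\bar\theta_t+\beta_t\nabla J(\theta_t)+\mu_t(\theta_t-\bar\theta_t)\big).$$
Set
$$e_t=\theta_t-\bar\theta_t,\qquad y_t=\Delta\bar\theta_t,\qquad u_t=\omega_t-\omega_{\bar\theta_t}.$$
We take $t$ large and often omit it from the notation. We will show that the following three quantities are summable:
$$D_1=|y|^2/\beta,\qquad D_2=\beta\rho^2|e|^2,\qquad D_3=\beta|u|^2.$$

Here $E_t$ conditions on the history through $(\theta_t,\omega_t,z_t)$, which determines $\theta_{t+1}$ and $\bar\theta_{t+1}$. The map $\theta\mapsto\omega_\theta$ is Lipschitz, and $\nabla J$ has modulus $Cm$. Nonexpansiveness of $\Gamma$ and (9) give
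$$|\Delta\theta|\le C\beta(1+|u|),\quad |\Delta e|\le C\beta(1+|u|)+\mu|e|,\quad m(|\Delta\theta|)\le Cg(1+|u|). \tag{10}$$

**Step 1: ascent.** The projection inequality gives $\langle\nabla J(\theta_t)+\rho e,y\rangle\ge|y|^2/\beta$. By (9), Young's inequality and $\beta\rho\to0$,
$$\begin{aligned}\Delta J(\bar\theta_t)&\ge\langle\nabla J(\theta_t),y\rangle-C\big(m(|e|)+m(|y|)\big)|y|\\&\ge\tfrac12D_1-C_1D_2-C\beta\mu.\end{aligned} \tag{11}$$

**Step 2: the gap.** Let $N_\theta(z)$ be the integrand in (2) minus $\nabla J(\theta)$, and put $\hat N_\theta=(I-\gamma P_\theta)^{-1}N_\theta$. Both are bounded and have modulus $Cm$ in $\theta$. Since $d_\theta N_\theta=0$, the function $\hat N_\theta$ has mean zero under $\xi\pi_\theta$. Therefore
$$E_t\hat N_{\theta_{t+1}}(z_{t+1})=(\hat N_{\theta_{t+1}}-N_{\theta_{t+1}})(z_t). \tag{12}$$

Write $N=N_{\theta_t}(z_t)$. We have $\psi_t-\nabla J(\theta_t)=N+O(|u|+|e|)$ and
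$$|e_{t+1}|\le|(1-\mu)e+\beta(\psi_t-\nabla J(\theta_t))|.$$
Squaring and using $1/t=o(\mu)$ gives
$$\begin{aligned}\rho_{t+1}|e_{t+1}|^2\le{}&\rho|e|^2-(2-o(1))D_2+2\mu\langle e,N\rangle\\&+C\mu|e|(\mu+|u|+|e|)+C\beta\mu(1+|u|^2).\end{aligned}$$
For $k_t=2\mu_t\langle e_t,\hat N_{\theta_t}(z_t)\rangle$, identity (12) gives
$$E_t\Delta k_t\le-2\mu\langle e,N\rangle+C\mu\big(|e|/t+|\Delta e|+|e|\,m(|\Delta\theta|)\big).$$

Add these inequalities and apply (10). The error terms total at most
$$C\mu|e|(g+|u|+|e|)+C\beta\mu(1+|u|^2).$$
Now $\mu|e|=\sqrt{\beta D_2}$ and $\mu|e|^2=D_2/\rho$. Young's inequality therefore shows that $V_t=\rho_t|e_t|^2+k_t$ satisfies
$$E_t\Delta V_t\le-D_2+C_2D_3+C\beta\mu. \tag{13}$$

**Step 3: the critic.** Write $u(z)=\phi(z)^Tu_t$. By the Bellman equation, the bracket in the critic update equals
$$\zeta_t+\gamma u(z'_t)-u(z_t)+O(|e|),$$
where $\zeta_t$ is bounded and $E_t\zeta_t=O(|\Delta\theta|)$. Also $|\Delta u|\le C\eta(1+|u|)+C|y|$. Hence
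$$E_t|u_{t+1}|^2\le|u|^2+2\eta E_t\big[\gamma u(z_t)u(z'_t)-u(z_t)^2\big]+C\mathcal R,$$
where
$$\mathcal R=|u|(\eta|e|+|y|)+\eta^2(1+|u|^2)+|y|^2.$$

We use two inequalities:
$$2\gamma u(z_t)u(z'_t)-2u(z_t)^2\le\gamma u(z'_t)^2-u(z_t)^2,$$
$$E_tu(z_{t+1})^2\ge\gamma E_tu(z'_t)^2+c|u|^2.$$
The second holds because restarts give every state-action pair a probability bounded below, and $\Phi$ has independent columns.

Let $S_t=|u_t|^2-\eta_t(\phi(z_t)^Tu_t)^2$, which is nonnegative for large $t$. Replacing $\eta_t(\phi(z_{t+1})^Tu_t)^2$ by $\eta_{t+1}(\phi(z_{t+1})^Tu_{t+1})^2$ costs $O(\mathcal R)$. Thus
$$E_t\Delta S_t\le-c\eta|u|^2+C\mathcal R\le-\tfrac c2\eta|u|^2+C\big(\eta|e|^2+|y|^2/\eta+\eta^2\big).$$
Since $\beta_t/\eta_t\downarrow0$ and $\rho_t\to\infty$, the sequence $V'_t=(\beta_t/\eta_t)S_t$ satisfies
$$E_t\Delta V'_t\le-cD_3+o(1)(D_1+D_2)+C\beta\eta. \tag{14}$$
All $o(1)$ factors above are deterministic.

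**Step 4: conclusion.** For large $C_3$, inequalities (11), (13) and (14) show that
$$-J(\bar\theta_t)+(C_1+1)V_t+C_3V'_t$$
has conditional drift at most $-\frac14(D_1+D_2+D_3)+C\beta(\mu+\eta)$. This process is bounded below, and $\sum\beta(\mu+\eta)<\infty$ by (4). Therefore $\sum(D_1+D_2+D_3)<\infty$ almost surely.

By (11), $J(\bar\theta_t)$ converges. By (13) and the Robbins–Siegmund theorem, $V_t$ converges. Since $k_t\to0$ and $\rho_t\to\infty$, we get $e_t\to0$, so $J(\theta_t)$ converges too.

For $\theta\in U$ and any vector $v$, the quotient $|\Gamma(\theta+hv)-\theta|/h$ is nonincreasing in $h>0$. Applying this at $\bar\theta_t$ and using (9) gives
$$\mathcal G(\theta_t)\le C(|y|/\beta+\rho|e|+g).$$
Thus $\sum\beta_t\mathcal G(\theta_t)^2<\infty$. Moreover $|\Delta\theta_t|\le C(\beta_t+D_3)$, and $\mathcal G$ is uniformly continuous. If $\mathcal G(\theta_t)\ge2\epsilon$ infinitely often, it would remain above $\epsilon$ on infinitely many disjoint intervals whose stepsize sums are bounded below. This contradicts summability. ∎

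### A.2 Proof of Proposition 5.4

We first construct a periodic potential $G(X,Z)$ that converts diffusion in $X$ into motion in $Z$. The motion is forward at one diffusion rate and nearly stops at a higher rate. This difference will keep the iterate in the part of the construction that matches its current stepsize.

**Lemma A.1.** *There are smooth functions $G,\chi_1,\chi_2$, $2\pi$-periodic in both variables, and constants $c_0,\epsilon_0>0$ and $D_*>1$ with the following property. If*
$$\mathcal L_D\chi=D\chi_{XX}+G_Z(1+\chi_Z),$$
*then $\mathcal L_D\chi_1\ge2c_0$ for $|\log D|\le2\epsilon_0$, and $\mathcal L_D\chi_2\le c_0/2$ for $|\log(D/D_*)|\le2\epsilon_0$.*

*Proof.* For small $\epsilon>0$, take
$$\chi_1=\epsilon(\cos X\sin Z+\cos2Z)+\tfrac18\epsilon^3\cos2X,\qquad Q=\frac{\partial_X^2\chi_1}{1+\partial_Z\chi_1}.$$
Then $\partial_Z\chi_1=\epsilon k$, where $k=\cos X\cos Z-2\sin2Z$. Let $\langle\cdot\rangle$ denote the average over $Z$. We have $\langle k\sin Z\rangle=0$ and $\langle k^2\sin Z\rangle=-\cos X$. Expanding the denominator of $Q$ gives
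$$\langle Q\rangle=\epsilon^3\big(\cos^2X-\tfrac12\cos2X\big)+O(\epsilon^4)=\tfrac12\epsilon^3+O(\epsilon^4)>0.$$
The function $G=\int_0^Z(\langle Q\rangle-Q)\,dZ$ is periodic, and
$$\mathcal L_1\chi_1=\langle Q\rangle(1+\epsilon k)\ge3c_0$$
for some $c_0>0$.

Let $\bar G(Z)$ be the average of $G_Z$ over $X$. It has mean zero, so it is nonpositive on some interval. Choose a smooth periodic $\zeta_0(Z)$ such that $1+\zeta_0'$ is nonnegative and supported in that interval modulo $2\pi$. Solve $\partial_X^2\zeta_1=(\bar G-G_Z)(1+\zeta_0')$ for a periodic $\zeta_1$, and put $\chi_2=\zeta_0+\zeta_1/D_*$. For large $D_*$,
$$\mathcal L_{D_*}\chi_2=\bar G(1+\zeta_0')+G_Z\,\partial_Z\zeta_1/D_*\le c_0/4.$$
Continuity in $D$ gives $\epsilon_0$. ∎

**Step 1: scales.** Let $\nu$ be the exponent in the definition of admissibility, and fix $\tau\in(\nu,1)$ in (8). We index the construction by a large real number $n$, the time at which the iterate should visit that part of it.

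Mollify $\log g$ as a function of $\log n$, and redefine $\delta=\beta/g$. This changes $g$ and $\delta$ by bounded factors, preserves the slope bounds of Section 2.2, and makes the higher logarithmic derivatives bounded. We still have $g\asymp m(\delta)\gtrsim\delta^\nu$. Define
$$I(n)=\int_1^n\beta g^2,\qquad L=\log\log I,\qquad \alpha=\lambda\beta,$$
$$f=\frac{\alpha}{2L^2\delta}=\frac{\lambda g}{2L^2},\qquad \sigma=f^{1/\tau},\qquad \ell=c_0n\alpha f.$$

Since (4) fails, $I$ and $L$ tend to infinity. The integrand of $I$ is nonincreasing, so $nI'/I=O(1)$. Hence $dL/d\log n\to0$ and $L=n^{o(1)}$. Using $\nu<\tau$ and $1/2<\kappa\le1$, we find $c_1>0$ such that
$$n^{2c_1}\delta\lesssim\sigma=o(f),\qquad f\lesssim\ell,\qquad \delta\ell\lesssim n^{1-2\kappa}\le n^{-2c_1}. \tag{15}$$

Introduce an angle $\varphi$ by $d\varphi/d\log n=\ell$. Then
$$\frac{dL}{d\varphi}\asymp\frac{fL^4}{I\log I}=o(f). \tag{16}$$
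In particular $\varphi\to\infty$. We now regard the scales as functions of $\varphi$, and primes denote derivatives in $\varphi$. Each $S\in\{\alpha,\delta,L,f,\sigma,\ell\}$ satisfies $|S'|\lesssim S/\ell$ and $|S''|\lesssim S/\ell^2$.

**Step 2: a spiral track.** Choose nodes by $\varphi_{j+1}=\varphi_j+\sigma(\varphi_j)$. Define $\bar y(\varphi)$ by interpolating the points $\mathcal K(\sin L(\varphi_j))$ with a fixed smooth step function. The scales are comparable between adjacent nodes, since $\sigma=o(\ell)$. By (16), $L$ changes there by $o(\sigma f)=o(\sigma^{1+\tau})$. Thus (8) gives
$$\bar y-\mathcal K(\sin L)=o(\sigma),\qquad \bar y'=o(1),\qquad \bar y''=o(1/\sigma). \tag{17}$$

Define a radius $\bar R$ by $\bar R(\infty)=1$ and $\bar R'=-n^{-c_1}/(1+\ell)$. This derivative is integrable because $d\varphi=\ell\,d\log n$. Integrating over an interval of length $c\min(1,\ell)$, on which the scales are comparable, and using (15), we get
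$$\bar R(\varphi)-\bar R(\varphi+2\pi)\gtrsim n^{-c_1}\min(\ell,1/\ell)\gtrsim n^{c_1}\delta. \tag{18}$$

The six coordinates are $x\in\mathbb R$, a point of the plane with polar coordinates $(R,\varphi)$, $y\in\mathbb R^2$, and $w\in\mathbb R$. Put
$$Y=(R,y),\qquad e=\frac{Y-(\bar R,\bar y)}{\delta},\qquad X=\frac{x}{L\delta},\qquad Z=\int^\varphi\frac{d\varphi}{\delta}.$$
By (18), distinct turns of the tube $\{|e|\le2\}$ are disjoint for large $\varphi$. The real-valued angle $\varphi$, and hence $n$, is therefore well defined on the tube.

**Step 3: the objective.** Let $\vartheta$ be a smooth function equal to $1$ on $[0,2]$ and to $0$ on $[4,\infty)$. Define
$$F_0=-\frac{|x|^{1+\tau}}{1+\tau}+\Psi(y,w),\qquad F_1=f\delta\,\vartheta(|e|^2)\,\vartheta(x^2/f^2)\big[G(X,Z)-\tfrac12|e|^2\big].$$
Use a smooth partition of unity in $\log_2n$ to split $F_1$ into pieces $F_{1,j}$ supported where $2^{j-1}<n<2^{j+1}$. Extend each piece by zero outside the tube. For large $j_0$, set
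$$F=F_0+\sum_{j\ge j_0}F_{1,j}.$$

On the support of $F_1$ we have $|x|\le2f\lesssim\ell$. By (15) and (17), the first derivatives of $X,Z,e,x/f$ are $O(1/\delta)$ there, and their second derivatives are $O(1/\delta^2)$. More precisely,
$$\partial_\varphi X=O(1/(L\delta)),\qquad \partial_\varphi e=o(1/\delta). \tag{19}$$
Thus $|\nabla F_{1,j}|\lesssim f$ and $|\nabla^2F_{1,j}|\lesssim f/\delta$, with the scales evaluated at $2^j$. Over a distance $\varrho$, the gradient of this piece changes by at most
$$Cm(\delta)\min(1,\varrho/\delta)\le Cm(\varrho).$$
Each point lies in at most two supports, and $f\to0$. The series therefore converges in $C^1$, and its gradient has modulus $Cm$. Since $\tau>\nu$, the function $F$ is $C^{1,m}$ on bounded sets.

Choose $U$ so that $\frac12U$ contains all points with $|x|\le1$, $R\le2$, $\operatorname{dist}(y,\mathcal K)\le1$ and $|w|\le2$. Take $j_0$ large enough that $|F-F_0|\le1$. Then $U$ and $C_0=1+\max_U|F_0|$ do not depend on $\lambda$.

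**Step 4: one step of the process.** Let $n_t$ be the value of $n$ at $\theta_t$. Put $\Lambda_t=\log(n_t/t)$ and $\Lambda_*=\kappa^{-1}\log D_*$. Call time $t$ *good* if
$$|e_t|\le1,\qquad |w_t|\le2,\qquad |x_t|\le\sigma(t),\qquad -\epsilon_0\le\Lambda_t\le\Lambda_*+\epsilon_0.$$
Here $\sigma(t)$ means the scale at $n=t$. Scales without an argument are evaluated at $n_t$. At good times the two evaluations are comparable. All error bounds below are deterministic and uniform over good states as $t\to\infty$.

At a late good time the cutoffs equal $1$. By (8) and (17), $|\nabla W(y_t)|=o(\sigma^\tau)=o(f)$. Together with (19), this gives
$$\partial_xF=-\operatorname{sgn}(x)|x|^\tau+O(f/L),\quad \nabla_YF=-fe+o(f),\quad \partial_\varphi F=fG_Z+o(f). \tag{20}$$

Let $h=\alpha_tf/\delta$, so that $h\asymp g^2/L^2\to0$. The step in the polar plane has length $O(h\delta)$, and $R=1+o(1)$. Substituting (20) in (6) and using (19) gives
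$$\Delta\varphi=h\delta(A_tG_Z+o(1)),\qquad \Delta Z=h(A_tG_Z+o(1)),$$
$$\Delta e=h(-A_te+o(1)),\qquad \Delta X=\sqrt{2h(n_t/t)^\kappa}\,B_t+o(h). \tag{21}$$
In the last formula, the gradient contributes $O(\alpha_tf/(L\delta))=O(h/L)$.

Since $A_t\ge1/M$, (21) implies $|e_{t+1}|\le1$. Also $|w_{t+1}|\le2$ by Section 5.2. Only the bounds on $x$ and $\Lambda$ can therefore end a sequence of good times.

For $i=1,2$, define
$$V^i_t=\Lambda_t+\frac\delta\ell\,\chi_i(X_t,Z_t)=\Lambda_t+o(1),$$
and let $D_t=(n_t/t)^\kappa E_tB_t^2$. Taylor's formula and (21) give
$$E_t\Delta\chi_i=h\big(D_t\,\partial_X^2\chi_i+G_Z\,\partial_Z\chi_i+o(1)\big),\qquad E_t\Delta\log n_t=\frac{h\delta}{\ell}(G_Z+o(1)).$$
The coefficient $\delta/\ell$ changes by $o(h\delta/\ell)$, and
$$\frac{h\delta}{\ell}=\frac{(t/n_t)^{1-\kappa}}{c_0t}.$$
Consequently,
$$E_t\Delta V^i_t=\frac1t\left[\Big(\frac t{n_t}\Big)^{1-\kappa}\frac{\mathcal L_{D_t}\chi_i}{c_0}-1+o(1)\right],\qquad |\Delta V^i_t|\le\frac C{t\sqrt h}. \tag{22}$$
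By (15), we also have $th\asymp\ell/\delta\gtrsim t^{2c_1}$.

**Step 5: all times are good with high probability.** We apply Lemma A.2 below, with exponent $c_1$, in three boundary regions of the good set.

*The region $-\epsilon_0\le\Lambda_t\le0$.* Here $|\log D_t|\le2\epsilon_0$ and $t/n_t\ge1$. Lemma A.1 and (22) show that $-V^1_t$ has drift at most $-1/(4t)$.

*The region $\Lambda_*\le\Lambda_t\le\Lambda_*+\epsilon_0$.* Here $|\log(D_t/D_*)|\le2\epsilon_0$ and $t/n_t\le1$. Thus $V^2_t$ has drift at most $-1/(4t)$. In both regions, the ratio of the drift's magnitude to the squared increment bound is at least $cth\ge t^{c_1}$.

*The region $\frac12\le V^0_t\le1$, where $V^0_t=|x_t|/\sigma(t)$.* We have $|\Delta x|=O(\alpha)=o(\sigma)$, so $x$ does not change sign in one step. The change in $\sigma(t)$ contributes $O(1/t)=o(\alpha f/\sigma)$ to $\Delta V^0_t$. By (20),
$$E_t\Delta V^0_t\le-c\alpha f/\sigma,\qquad |\Delta V^0_t|\le C\alpha/\sigma.$$
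The corresponding ratio is at least $cf\sigma/\alpha=c\sigma/(2L^2\delta)\ge t^{c_1}$.

Start the process in the nonempty open set
$$|e|<1,\qquad |w|<2,\qquad |x|<\sigma(t_0)/2,\qquad 0<\Lambda<\Lambda_*.$$
At good times, the increments of $\Lambda_t$ and $V^0_t$ are $o(1)$. To leave the good set, the process must therefore cross one of the three regions. During the crossing, the associated test function increases by at least $\min(\epsilon_0/2,1/4)$. By Lemma A.2, the probability of any such crossing tends to zero as $t_0\to\infty$.

**Step 6: failure.** If all times are good, the process stays in $\frac12U$ and $n_t\asymp t$. By (17) and $dL/d\log n\to0$,
$$W(y_t)=\sin L(t)+o(1).$$
Moreover $\Delta w_t\to0$, $F(\theta_t)=\Psi(y_t,w_t)+o(1)$, and $\partial_wF=\partial_w\Psi$. Lemma 5.3 completes the proof. ∎

### A.3 Auxiliary Results

**Lemma A.2.** *Let $V_t$, $\varepsilon_t$ and the events $\mathcal Z_t$ be adapted, and let $c>0$. Suppose that, on $\mathcal Z_t$,*
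$$|\Delta V_t|\le\varepsilon_t,\qquad E_t\Delta V_t\le-t^c\varepsilon_t^2.$$
*For $\epsilon>0$, the probability that there exist $t_0\le t<t'$ such that $\mathcal Z_t,\dots,\mathcal Z_{t'-1}$ all hold and $V_{t'}-V_t\ge\epsilon$ is at most $\sum_{t\ge t_0}\exp(-\epsilon t^c)$.*

*Proof.* Fix $t$, and stop the process $\exp(t^c(V_j-V_t))$, $j\ge t$, at the first $j$ for which $\mathcal Z_j$ fails. Before that time, Hoeffding's lemma bounds its conditional expected growth factor by
$$\exp\big(-t^cj^c\varepsilon_j^2+\tfrac12t^{2c}\varepsilon_j^2\big)\le1.$$
It is therefore a nonnegative supermartingale. Apply the maximal inequality and sum over $t$. ∎

**The arc in (8).** We use two classical facts, combined as in [21].

1. For each $\tau\in(0,1)$, a planar Koch curve has a parametrization satisfying $|\mathcal K(u)-\mathcal K(u')|\asymp|u-u'|^{1/(1+\tau)}$ [19].
2. Suppose that a function on a compact subset of Euclidean space satisfies $|W(y)-W(y')|\le C|y-y'|^{1+\tau}$. Whitney's extension theorem [20, Chapter VI] extends it to a function whose gradient is $\tau$-Hölder and vanishes on that subset.

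Apply the second fact to $W(\mathcal K(u))=u$. Then compose with a smooth map into $[-2,2]$ that has bounded derivatives and is the identity on $[-1,1]$. This gives (8).
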